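# On Reliability and Refutability in Identification with Untrusted Entangled Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Additional information greatly extends identification in the limit, provided that it is correct. We ask what remains when it cannot be trusted. A probabilistic learner exchanges one bit per round, forever, with each of two non-communicating helpers. Honest helpers may know the whole input. If the helpers are classical, they add nothing to reliable identification. If they share infinitely many EPR pairs, a class is reliably identifiable exactly when a $\Sigma^1_1$ relation provides correct indices for its presentations, and it is then refutably identifiable with a single conjecture. This covers all recursive functions, and all recursively enumerable languages presented by text. Honest help is never refuted. Against every hyperfinite quantum strategy the learner, with probability 1, either refutes or is right. The proof gives a test that forces entangled helpers to finish every message they begin.

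**Keywords and phrases** inductive inference, reliability, refutability, nonconstructive computation, entangled provers, analytical hierarchy

## 1 Introduction

In Gold's model of identification in the limit [11], an inductive inference machine (IIM) reads data about an object and has to settle on an index for it. Two limitations have been known from the start. No IIM identifies all recursive functions, and no IIM identifies all recursively enumerable languages from positive data.

An IIM may also settle on a wrong index when its input lies outside the intended class. Reliable identification (Blum and Blum [1], Minicozzi [21]) forbids this. Refutable identification (Mukouchi and Arikawa [23]; see also [12]) requires the IIM to announce its failure. Both requirements reduce the power of the model further.

Additional information works in the opposite direction. It may be a bound on the index [9], an oracle [8, 15], a help word of measured length [10, 13], or a trace with a limited number of corruptions [2]. Each of these models comes with a promise about the help. Kucevalovs [18] asked whether help should be assumed correct at all, and whether wrong help should be refuted. He distinguished reliability towards the input from reliability towards the help, and left open the situation in which both are required. His result on wrong help concerns a prescribed bias. We study the combined situation for help that may be arbitrarily wrong.

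An example shows the obstacle. Let the help for a recursive function $f$ be a program for $f$, followed by its running times on $0,1,2,\ldots$. Every number can be checked once it has been read. But help arrives symbol by symbol, and a dishonest helper can begin a number and never finish it. At no moment can the IIM tell this from a long honest number. For classical helpers the obstacle cannot be avoided, even with interaction and private coins (Theorem 14).

We show that entanglement removes it. The IIM questions two helpers who must reply in every round and cannot communicate. Helpers sharing infinitely many EPR pairs can transmit any sequence of integers. Helpers who never finish an integer are caught with probability 1, provided that one of them is hyperfinite (Definition 2). This proviso holds for every shared state of countably many qubits.

The result is an exact characterization: such untrusted help has the power of $\Sigma^1_1$ definitions (Theorem 5). Both of Gold's limitations disappear. Here the honest helpers know the input, and a refutation may come after a wrong conjecture. If mind changes are allowed, one honest strategy serves for all recursive functions (Corollary 12).

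The closest results on entangled provers concern games of finite length. With a constant gap these verify the $\Sigma^0_1$ sets [14], and with no gap the $\Pi^0_2$ sets [22]. Perfect play on a tensor product of Hilbert spaces is $\Sigma^0_2$-complete [7]. For unending interaction we obtain $\Sigma^1_1$, with acceptance probabilities 1 and 0 (Corollary 13). We use none of those results. In fact, no protocol that stays sound under limits of strategies can identify even one infinite language from text (Theorem 14).

Several ingredients are known. We use the magic square [20, 25, 3] and the standard derivation of approximate anticommutation from it [27]. Testing a qubit on the edges of several matchings of a basis comes from self-testing [4]. Coladangelo and Stark [5] do this along an infinite path, and infinite answer sets also occur in [19]. We replace the path by graphs that look locally like a tree and apply Kesten's bound [16]. Lemma 8 is a finite and robust counterpart of the fact that free probability-preserving actions of non-amenable groups give non-hyperfinite algebras [6, 28]. We know of no earlier use of this fact to force termination, and of no earlier study of entangled helpers in Gold's model.

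## 2 Preliminaries

For recursion theory we follow [26], and for operator algebras [24]. We write $N=\{0,1,2,\ldots\}$. The first $t$ terms of a sequence $p$ form $p[t]$. We fix a Gödel numbering $\varphi$ and write $R$ for the class of total recursive functions.

A *presentation* $I$ assigns to each object $u$ a set $I(u)\subseteq N^N$, with disjoint sets for distinct objects. A function is presented by its sequence of values. A language is presented by its *texts*, the sequences that list exactly its elements, with repetitions and a coded pause symbol allowed. For a class $U$, let $I(U)=\bigcup_{u\in U}I(u)$.

A *numbering* $W$ is a partial map from $N$ to objects. It need not be recursive. A pair $(p,i)$ is *correct* if $W_i$ is defined and $p\in I(W_i)$.

In each round an IIM reads one term of its input and writes an index, the symbol "?", or the refutation symbol "#". A refutation is final. The IIM *converges to* $i$ if it writes $i$ in almost all rounds. An ordinary deterministic IIM *reliably EX-identifies* $U$ if it converges on every $p\in I(U)$ and, on every $p\in N^N$, can converge only to an $i$ with $(p,i)$ correct.

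A set $S\subseteq N^N\times N$ is $\Sigma^1_1$ iff there is a recursive predicate $Q$ such that

$$(p,i)\in S\iff \exists w\in N^N\ \forall t:\ Q(i,p[t],w[t]).\tag{1}$$

Arithmetical sets are $\Sigma^1_1$, and the class is closed under existential quantification over $N^N$. If $O\subseteq N$ is hyperarithmetical, the singleton of its characteristic function is $\Sigma^1_1$.

We use two further standard facts.

- *Lévy's zero-one law.* If an event is determined by a sequence of random variables, its conditional probability given the first $m$ of them tends almost surely to its indicator.
- *Naimark's theorem.* The positive definite functions from a countable group to the $d\times d$ matrices that send the identity to the identity are exactly the compressions of unitary representations to $d$-dimensional subspaces.

An *EPR pair* is the state $(|00\rangle+|11\rangle)/\sqrt2$. A *contraction* is an operator of norm at most 1.

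## 3 Nonconstructive identification with two helpers

The help comes from two computationally unbounded helpers, Alice and Bob.

▶ **Definition 1.** An *interactive IIM* is an IIM with private fair coins that, in each round, also sends one bit to each helper and receives one bit from each. Its computation in each round halts for all inputs, replies and coin tosses.

A *behaviour* is a family of numbers $\beta(a,b\mid x,y)\ge0$, indexed by four binary words of equal length. It takes the value 1 on the empty words, and for all bits $x',y'$ it satisfies

$$\sum_{a',b'\in\{0,1\}}\beta(aa',bb'\mid xx',yy')=\beta(a,b\mid x,y).$$

The number $\beta(a,b\mid x,y)$ is the probability of the replies $a,b$ to the questions $x,y$. An interactive IIM, an input and a behaviour together determine a probability measure on infinite runs.

▶ **Definition 2.** An *operator strategy* consists of a unit vector $\psi$ in a separable Hilbert space and self-adjoint unitaries $A_x,B_y$ indexed by nonempty binary words. Every $A_x$ commutes with every $B_y$. Two operators of the same helper commute whenever one index is a prefix of the other. For words of length $t$, its behaviour is

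$$\beta(a,b\mid x,y)=\Big\|\prod_{j=1}^t\frac{1+(-1)^{a_j}A_{x[j]}}2\cdot\frac{1+(-1)^{b_j}B_{y[j]}}2\,\psi\Big\|^2 .$$

We distinguish two kinds of operator strategy.

1. In an *EPR strategy*, $\psi$ is the product of countably many EPR pairs, each split between the helpers. Every operator acts on finitely many qubits of its owner.
2. In a *hyperfinite strategy*, there are finite-dimensional unital $*$-algebras $\mathfrak B_1\subseteq\mathfrak B_2\subseteq\cdots$ that commute with all $A_x$, and every $B_y$ is the strong limit of a sequence of self-adjoint contractions from their union.

The corresponding classes of behaviours are denoted by EPR and HF.

Operator strategies describe sequential measurements in the usual way: each reply is stored in a fresh qubit, so the observables along one run commute. By Kaplansky's density theorem, condition 2 says that Bob's operators lie in a hyperfinite von Neumann algebra commuting with Alice's operators. It holds whenever Bob works on countably many qubits, whatever the shared state is. In particular $\mathrm{EPR}\subseteq\mathrm{HF}$.

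For comparison we use four more classes.

- LOC comes from strategies in which all operators commute. These are classical helpers with shared randomness.
- TP comes from strategies on a space $H_A\otimes H_B$, with each helper acting on one factor. Infinitely many EPR pairs cannot be represented in this form [17].
- CO comes from all operator strategies.
- ALL consists of all behaviours. It models a single helper who sees both streams of questions.

## 4 Application of reliability and refutability

Following [18], we name a situation by the requirement on the help, then "NK" for nonconstructivity, then the requirement on the input and the criterion. We define a strong and a weak version of the combined situation. Fix $U$, $I$, $W$ and a class $\mathcal B$ of behaviours.

▶ **Definition 3.** An interactive IIM *Ref-NK-Ref-FIN-identifies* $U$ with helpers from $\mathcal B$ if it never writes two different indices in one run, and the following holds.

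1. For every $p\in I(U)$ there is a $\beta\in\mathcal B$ under which it refutes with probability 0.
2. For every $p\in N^N$ and every $\beta\in\mathcal B$, with probability 1 it either refutes or converges to an $i$ with $(p,i)$ correct.

To require that all non-members of $U$ be refuted, one restricts $W$ to the indices of members of $U$.

▶ **Definition 4.** An interactive IIM *Rel-NK-Rel-EX-identifies* $U$ with helpers from $\mathcal B$ if the following holds for some rational $\theta\in[0,1)$.

1. For every $p\in I(U)$ there are a $\beta\in\mathcal B$ and a correct pair $(p,i)$ such that it converges to $i$ with probability greater than $\theta$.
2. For every incorrect pair $(p,i)$ and every $\beta\in\mathcal B$, on input $p$ it converges to $i$ with probability at most $\theta$.

By countable additivity, Definition 3 implies Definition 4 with $\theta=0$. Enlarging $\mathcal B$ strengthens honest and dishonest helpers alike, so neither notion need be monotone in $\mathcal B$.

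## 5 Results

▶ **Theorem 5.** *Let $\mathcal B$ be EPR or HF. For every class $U$, presentation $I$ and numbering $W$, the following are equivalent:*

1. *$U$ is Ref-NK-Ref-FIN-identifiable with helpers from $\mathcal B$;*
2. *$U$ is Rel-NK-Rel-EX-identifiable with helpers from $\mathcal B$;*
3. *some $\Sigma^1_1$ set of correct pairs contains a pair $(p,i)$ for every $p\in I(U)$.*

*If they hold, a single IIM satisfies condition 1 of Definition 3 for EPR and condition 2 for HF.*

We first construct a game with a fixed set of questions and answers of any length $n$. Winning it forces the measurement of the first two answer bits to have dimension exponential in $n$. A helper who has sent these bits has therefore limited how long the answer can go on.

### 5.1 The game

Let $\Delta$ consist of the three integer matrices

$$s_1=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad s_2=\begin{pmatrix}-1&2\\0&1\end{pmatrix},\qquad s_3=\begin{pmatrix}1&0\\2&-1\end{pmatrix}.$$

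Each is an involution of determinant $-1$.

For $n\ge1$, let $\Omega_n$ be the group of $2\times2$ matrices modulo $2^{n+1}$ that are congruent to the identity modulo 2. It has $2^{4n}$ elements. An element is given by $n$ *digits*, where digit $j$ consists of the four bits of weight $2^j$ in its entries.

Define $\chi(z)\in\{1,-1\}$ by $\chi(z)\equiv\det z\pmod 4$. Then $\chi(sz)=-\chi(z)$ for $s\in\Delta$. We call $\{z,sz\}$ an *$s$-edge*. For each $s$, the $s$-edges partition $\Omega_n$.

▶ **Lemma 6.** *Let $k\ge1$ and $n\ge2k$. Let $\nu(g)$ be the number of words in $\Delta^k$ whose product in $\Omega_n$ is $g$. Then $\sum_g\nu(g)^2\le8^k$.*

**Proof.** The three matrices act on the projective line by $x\mapsto-x$, $x\mapsto2-x$ and $x\mapsto x/(2x-1)$. Put $J_1=(-\infty,0)$, $J_2=(1,\infty)$ and $J_3=(0,1)$. Then $s_i(J_j)\subseteq J_i$ for $j\ne i$.

Take a nonempty word $s_{i_1}\cdots s_{i_r}$ with no equal neighbouring letters, and choose $j\notin\{i_1,i_r\}$. The word maps $J_j$ into $J_{i_1}$, so it is not the identity. Hence the Cayley graph of the group of integer matrices generated by $\Delta$ is the 3-regular tree.

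The entries of a product of $k$ generators have absolute value at most $3^k$. Since $2\cdot3^k<2^{n+1}$, two such products agree in $\Omega_n$ only if they agree over the integers. So $\sum_g\nu(g)^2$ is the number of closed walks of length $2k$ from the root of the tree.

Give a vertex at distance $r$ from the root the weight $2^{-r/2}$. The neighbours of any vertex together weigh at most $2\sqrt2$ times as much as that vertex. The endpoints of all walks of length $2k$ from the root, counted with multiplicity, therefore weigh at most $(2\sqrt2)^{2k}=8^k$. Each closed walk contributes 1. ■

We now define the one-round game $G_n$. A *line* is a row or a column of a $3\times3$ grid. A *question* is a pair $(s,\ell)$ with $s\in\Delta$ and $\ell$ a line, so there are 18 questions.

An *answer* to $(s,\ell)$ consists of an $s$-edge $e$ of $\Omega_n$ and a sign $\pm1$ in each cell of $\ell$. The product of the three signs must be $-1$ for the third column and $+1$ for every other line. If $\ell$ contains the cell $(1,1)$, the answer *marks* the endpoint of $e$ at which $\chi$ equals the sign in that cell.

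Each helper receives a question and gives an answer. They win if both of the following rules hold.

- **(G1)** If the two questions have the same $s$, then the edges are equal and the signs agree in all common cells.
- **(G2)** If both answers mark a point, then the two points are equal.

Keeping only the first $n'$ digits, where $1\le n'\le n$, turns winning answers for $G_n$ into winning answers for $G_{n'}$.

A *strategy for $G_n$* consists of a unit vector $\psi$ and a projective measurement for each helper and each question. Alice's projections commute with Bob's.

▶ **Lemma 7.** *Helpers sharing $4n+1$ EPR pairs can win $G_n$ with certainty.*

**Proof.** Each helper holds the space $\mathbb C^{\Omega_n}\otimes\mathbb C^2$. Given $s$, define $Z|z\rangle=\chi(z)|z\rangle$ and $X|z\rangle=|sz\rangle$. Then $ZX=-XZ$. With the Pauli matrices $\sigma_x,\sigma_z$, form the grid

$$\begin{array}{ccc}
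Z\otimes1&1\otimes\sigma_z&Z\otimes\sigma_z\\
1\otimes\sigma_x&X\otimes1&X\otimes\sigma_x\\
Z\otimes\sigma_x&X\otimes\sigma_z&ZX\otimes\sigma_x\sigma_z .
\end{array}$$

Its entries are real symmetric involutions. Those in one line commute and have the required product. All of them commute with the projections onto the spans of the $s$-edges. On the question $(s,\ell)$, a helper measures these projections together with the three operators in $\ell$.

On the shared state, two helpers who measure the same real projection obtain the same result. This gives (G1). A marked point is the result of measuring the standard basis of $\mathbb C^{\Omega_n}$, whatever the question is. This gives (G2). ■

Given a strategy, let $V_s$ be Bob's observable for the sign in the cell $(2,2)$ on the question $(s,\text{row }2)$. The next lemma bounds the dimension needed for these three operators alone. All other operators, and the state, are unrestricted.

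▶ **Lemma 8.** *There is an absolute constant $\varepsilon\in(0,1)$ with the following property. Let $k\ge1$ and $n\ge2k$. Suppose that a strategy loses $G_n$ with probability at most $\varepsilon^2$ on every pair of questions. Let $\mathfrak B$ be a unital $*$-algebra of finite dimension $d$ that commutes with Alice's projections. Suppose that $\mathfrak B$ contains self-adjoint contractions $V'_s$ with $\|(V_s-V'_s)\psi\|\le\varepsilon$ for all $s\in\Delta$. Then $d\ge1.02^k$.*

**Proof.** Write $K\approx K'$ if $\|(K-K')\psi\|=O(\varepsilon)$. All implied constants are absolute. We fix $\varepsilon$ in Step 3.

By an *observable* we mean the operator obtained from the measurement for one question and a function from its answers to $[-1,1]$. Suppose that the rules force an observable $K$ of Alice and an observable $K'$ of Bob to take equal values. Then $\|(K-K')\psi\|^2$ is the expected squared difference of these values, which is at most $4\varepsilon^2$. So $K\approx K'$.

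In particular, by (G1), every observable $J$ of Alice satisfies $J\approx J'$, where $J'$ is Bob's observable for the same question and function. Let $K_1\approx K_2$ be operators of norm $O(1)$ in the algebra generated by Alice's projections. Then $JK_1\approx JK_2$, and also

$$K_1J\approx K_1J'=J'K_1\approx J'K_2=K_2J'\approx K_2J .$$

Thus we may substitute approximate equalities inside products of boundedly many observables of Alice.

*Step 1: anticommutation.* Fix $s$. Let $C_{ij}$ be Alice's sign observable for the cell $(i,j)$ on the question $(s,\text{row }i)$. Her observable for this cell on $(s,\text{column }j)$ is $\approx C_{ij}$, because (G1) compares both with the same observable of Bob. The exact relations within the six lines therefore give

$$C_{33}\approx C_{31}C_{32},\qquad C_{31}\approx C_{21}C_{11},\qquad C_{32}\approx C_{22}C_{12},$$

$$C_{33}\approx-C_{23}C_{13},\qquad C_{23}\approx C_{21}C_{22},\qquad C_{13}\approx C_{11}C_{12}.$$

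Hence $C_{21}C_{11}C_{22}C_{12}\approx-C_{21}C_{22}C_{11}C_{12}$. Multiply by $C_{21}$ on the left and by $C_{12}$ on the right. With $Z=C_{11}$ and $X=C_{22}$, we obtain

$$ZX\approx-XZ.\tag{2}$$

*Step 2: an exact shift.* Let $E(z)$ and $F(z)$ be Alice's and Bob's projections for marking $z$ on the question $(s_1,\text{row }1)$. For $\tau:\Omega_n\to\{1,-1\}$, put $E[\tau]=\sum_z\tau(z)E(z)$ and define $F[\tau]$ likewise. These are self-adjoint unitaries. Write $\tau^s(z)=\tau(sz)$.

There are functions $\alpha,\alpha'$ from the $s$-edges to $[-1,1]$ such that, for $z\in e$,

$$\tau(z)=\alpha(e)+\chi(z)\alpha'(e),\qquad\tau^s(z)=\alpha(e)-\chi(z)\alpha'(e).$$

For $i=1,2$, let $L_i$ and $L'_i$ be Alice's observables for $\alpha(e)$ and $\alpha'(e)$ on the question $(s,\text{row }i)$. By (G1), $L_1\approx L_2$ and $L'_1\approx L'_2$.

On $(s,\text{row }1)$, her observable for the value of $\tau$ at the marked point is $L_1+L'_1Z$. By (G2), both this observable and $E[\tau]$ are $\approx F[\tau]$. The same argument applies to $\tau^s$. Therefore

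$$E[\tau]\approx L_2+L'_2Z,\qquad E[\tau^s]\approx L_2-L'_2Z .$$

The operators $L_2$, $L'_2$ and $X$ belong to one question, so they commute. Using (2),

$$XE[\tau]\approx L_2X+L'_2XZ\approx(L_2-L'_2Z)X\approx E[\tau^s]X .$$

Thus $E[\tau^s]XE[\tau]\approx X$, uniformly in $\tau$. The average of the left side over all $\tau$ is

$$Y_s=\sum_zE(sz)\,X\,E(z).$$

Being an average of unitaries, $Y_s$ is a contraction. It is self-adjoint because $s^2=1$. It also satisfies

$$Y_s\approx X\approx V_s\approx V'_s,\qquad Y_sE(z)=E(sz)Y_s.\tag{3}$$

The second relation is exact, so it can be iterated without accumulating error.

*Step 3: a lower bound.* For $g\in\Omega_n$, put $\Pi_g=\sum_zE(gz)F(z)$. These are pairwise orthogonal projections. Since $Y_s$ commutes with every $F(z)$, relation (3) gives

$$Y_s\Pi_g=\Pi_{sg}Y_s.\tag{4}$$

Let $\xi=\Pi_1\psi$. Then $\|\xi\|\le1$, and $\|\psi-\xi\|\le\varepsilon$ by (G2).

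Put $T=\sum_{s\in\Delta}Y_sV'_s$. Every $Y_s$ commutes with $\mathfrak B$, so $T$ is self-adjoint, and $\|T\|\le3$. By (3), both $Y_s\psi$ and $V'_s\psi$ are within $O(\varepsilon)$ of the unit vector $V_s\psi$. Hence $\langle\xi,T\xi\rangle\ge3-O(\varepsilon)$.

Fix $\varepsilon$ so that this bound is at least $2.9$. The spectral measure of $T$ at $\xi$ has mass at most 1, so Hölder's inequality gives

$$\|T^k\xi\|=\langle\xi,T^{2k}\xi\rangle^{1/2}\ge2.9^k.\tag{5}$$

*Step 4: an upper bound.* For a word $u\in\Delta^k$, let $Y_u$ and $V'_u$ be the corresponding products. Then $T^k=\sum_uV'_uY_u$.

The algebra $\mathfrak B$ is a direct sum of matrix algebras. Let $b_1,\ldots,b_d$ be its matrix units. They have norm 1, and $V'_u=\sum_jc_j(u)b_j$ with $|c_j(u)|\le1$. Hence

$$\|T^k\xi\|\le\sum_{j=1}^d\Big\|\sum_uc_j(u)Y_u\xi\Big\| .$$

Each $Y_u\xi$ has norm at most 1. By (4), it lies in the range of $\Pi_g$, where $g$ is the product of $u$. Orthogonality and Lemma 6 now give

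$$\|T^k\xi\|\le d\Big(\sum_g\nu(g)^2\Big)^{1/2}\le d\cdot8^{k/2}.$$

Together with (5), this yields $d\ge(2.9/\sqrt8)^k\ge1.02^k$. ■

### 5.2 Forcing a message to end

▶ **Lemma 9.** *There is an interactive procedure that outputs integers from time to time and may reject, with the following properties.*

1. *For every $w\in N^N$ there is an EPR strategy under which, with probability 1, it outputs $w$ and never rejects.*
2. *Under every hyperfinite strategy, with probability 1 it rejects or outputs infinitely many integers.*

**Proof.** The procedure runs in phases $m=1,2,\ldots$. Phase $m$ starts game number $m$ and consists of two parts.

First, the procedure sends each helper five fresh, independent random bits and ignores the replies. A fixed surjection turns five bits into one of the 18 questions.

Next, it sends zeros for $4m+3$ rounds and collects from each helper:

- two bits, giving the first two signs of the answer in game $m$, which determine the third;
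- one more digit for each of the games $1,\ldots,m$;
- one *signal* bit.

After phase $j+n-1$, a helper has supplied $n$ digits for game $j$. They specify an element $z\in\Omega_n$, and hence the edge $\{z,sz\}$ for that helper's question. We say that game $j$ is *lost at depth $n$* if the two resulting answers lose $G_n$.

Only Alice's signals are used. Game $j$ is *open* in phase $m\ge j$ if her signals in phases $j,\ldots,m-1$ were all 0. The procedure rejects after phase $m$ if some open game $j$ is lost at depth $m-j+1$. It reads the signals as $0^{w(0)}1\,0^{w(1)}1\cdots$ and outputs each integer when its block is complete. For the analysis, we let the phases continue after a rejection.

*Proof of 1.* The sequence $w$ determines all signals. For each $j$, let $m$ be the first phase from $j$ on whose signal is 1, and put $n=m-j+1$. The helpers play game $j$ by Lemma 7, on a block of $4n+1$ EPR pairs reserved for it. They report the signs, then the digits of an endpoint of the edge, and then zeros.

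Each reply bit is either constant or a function of one measurement on one block. Along a run, each block is measured only once. So this is an EPR strategy, and no open game is lost.

*Proof of 2.* Put $\delta=2^{-10}\varepsilon^2$, with $\varepsilon$ from Lemma 8.

*Claim.* Let $h$ be a transcript of the first $m$ phases that has positive probability. Given $h$, game $m+1$ is lost at some depth with probability at least $\delta$.

Suppose not. Apply to $\psi$ the projections belonging to $h$, and normalize to obtain $\psi_h$. Given $h$, the later replies are distributed as the results of measuring the later operators in the state $\psi_h$.

All later question bits are independent of each other and of $h$. By Fubini's theorem, we can fix the question bits of all phases after $m+1$ so that the probability in the claim remains below $\delta$. For each of the $2^{10}$ values of the question bits in phase $m+1$, it is then below $\varepsilon^2$.

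Choose one five-bit code for each question. For every $n$ we obtain a strategy for $G_n$ with state $\psi_h$, as follows. A helper's question, together with that helper's part of $h$ and of the fixed later bits, determines a sequence of question bits. The helper measures the commuting operators along this sequence up to phase $m+n$, and returns the answer in game $m+1$. This strategy loses with probability less than $\varepsilon^2$ on every pair of questions.

The three observables $V_s$ are operators $B_y$ from phase $m+1$. Neither they nor $\psi_h$ depend on $n$. By hyperfiniteness, a single algebra $\mathfrak B_l$ contains self-adjoint contractions $V'_s$ with $\|(V_s-V'_s)\psi_h\|\le\varepsilon$ for all three $s$. Lemma 8, with $n=2k$, gives $\dim\mathfrak B_l\ge1.02^k$ for every $k$. This contradiction proves the claim.

Let $\mathrm{Stall}(m_0)$ be the event that the procedure never rejects and all signals from phase $m_0$ on are 0. On this event, every game after $m_0$ stays open forever and is never lost. By the claim, the conditional probability of the event given the first $m\ge m_0$ phases is always at most $1-\delta$. By Lévy's law, the event has probability 0. Taking the union over $m_0$ proves 2. ■

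▶ **Remark 10.** The procedure can also tolerate a constant rate of lost games. Let it reject only if, for some $r$, more than $\delta r/3$ of the first $r$ games have been lost while open. Part 2 remains true.

Indeed, otherwise Lévy's law gives a transcript of $m\ge m_0$ phases after which $\mathrm{Stall}(m_0)$ has probability above $1-\delta/3$. Given this transcript, the expected number of games among $m+1,\ldots,r$ that are lost at some depth is at most $2\delta r/3$. By the claim it is at least $\delta(r-m)$. This is impossible for large $r$.

### 5.3 The characterization and its consequences

**Proof of Theorem 5.** We noted in Section 4 that 1 implies 2.

*2 implies 3.* Given the IIM and the threshold $\theta$, put

$$S=\{(p,i):\text{for some }\beta\in\mathcal B\text{, the IIM on input }p\text{ converges to }i\text{ with probability}>\theta\}.\tag{6}$$

This set consists of correct pairs and contains a pair for every $p\in I(U)$. It remains to show that it is $\Sigma^1_1$.

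Let $P_{k,t}(p,i,\beta)$ be the probability that the IIM writes $i$ in all of the rounds $k,\ldots,k+t$. By König's lemma, it tosses boundedly many coins up to that point. So $P_{k,t}$ is a rational linear form in finitely many values of $\beta$, computable from $k$, $t$, $i$ and $p[k+t]$. Moreover,

$$\Pr[\text{convergence to }i]=\sup_k\inf_tP_{k,t}(p,i,\beta).\tag{7}$$

Hence the condition on $(p,i,\beta)$ in (6) is arithmetical.

An EPR strategy is a sequence of finite complex matrices. A hyperfinite strategy can be placed on $\ell^2$. It is then described by $\psi$ and by the matrices of countably many contractions: the $A_x$, the $B_y$, bases of the $\mathfrak B_l$, and the approximating sequences. We add the coefficients that express products, adjoints, inclusions and approximants in these bases.

In both cases the data are coded by one element of $N^N$. The requirements of Definition 2, and the values of $\beta$, are arithmetical in this code. So $S$ is $\Sigma^1_1$.

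*3 implies 1.* Write the given set in the form (1). The IIM runs the procedure of Lemma 9 and reads its outputs as $i,w(0),w(1),\ldots$. It writes "?" until $i$ has arrived, and $i$ from then on. It refutes if the procedure rejects or if it finds a $t$ for which $Q(i,p[t],w[t])$ fails.

For $p\in I(U)$, honest EPR helpers transmit a suitable $i$ followed by a witness $w$, and the IIM never refutes. Now take any input and any hyperfinite strategy. Almost every run without a refutation delivers an index $i$ and an infinite sequence $w$ that passes all tests. By (1), the pair $(p,i)$ is then correct. This also proves the last assertion of the theorem. ■

▶ **Corollary 11.** *The following classes are Ref-NK-Ref-FIN-identifiable with helpers from EPR or HF, in such a way that every non-member is refuted with probability 1:*

1. *all recursive functions, in $\varphi$;*
2. *all recursively enumerable languages, from text, in their standard numbering;*
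3. *the class of non-recursive functions in Theorem 3 of [18], in the numbering given there.*

**Proof.** Restrict each numbering to the indices of members of the class. In cases 1 and 2 the set of correct pairs is $\Pi^0_2$. In case 3 the class and the numbering are defined arithmetically from Kolmogorov complexity, so this set is again arithmetical. ■

In case 1 the witness can be the sequence of running times, so the honest strategy is itself recursive. In case 2 the honest strategy depends on the text.

The models of [18] are designed to exclude help that simply supplies the answer. Lemma 9 also applies to help that does not depend on the input at all.

▶ **Corollary 12.** *Let $M$ be an IIM with a hyperarithmetical oracle $O$. There are an interactive IIM $M'$ and a single EPR strategy under which, on every input, $M'$ reproduces the output of $M$ with delays. Under every hyperfinite strategy, with probability 1, $M'$ either does the same or refutes.*

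*In particular, $R$ is Rel-NK-Rel-EX-identifiable with helpers from HF, with one honest strategy for all functions and with probability 0 of converging to a wrong index.*

**Proof.** The helpers transmit the characteristic function of $O$, interleaved with a witness for its $\Sigma^1_1$ definition. The machine $M'$ checks the witness as above and answers the queries of $M$ from the transmitted values.

For the last assertion, take $O=\{i:\varphi_i\text{ is total}\}$, and let $M$ conjecture the least $i\in O$ consistent with the data. ■

The same argument determines the power of unending two-prover proofs.

▶ **Corollary 13.** *A set $D\subseteq N$ is $\Sigma^1_1$ iff there is an interactive machine with the following properties. On each input $x\in D$, some EPR strategy is refuted with probability 0. On each input $x\notin D$, every hyperfinite strategy is refuted with probability 1.*

**Proof.** If $D$ is $\Sigma^1_1$, transmit a witness by Lemma 9 and check it. Conversely, the existence of an EPR strategy that is refuted with probability 0 is a $\Sigma^1_1$ condition on $x$. ■

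### 5.4 Other kinds of helpers

▶ **Theorem 14.** *Let $U$ be Rel-NK-Rel-EX-identifiable with helpers from $\mathcal B$.*

1. *If $\mathcal B$ is LOC, TP, CO or ALL, then an ordinary deterministic IIM reliably EX-identifies $U$ without help.*
2. *If $\mathcal B$ is closed under pointwise limits and $U$ is a class of languages presented by text, then all members of $U$ are finite.*

**Proof.** Define $S$ by (6). By (7), $(p,i)\in S$ iff there are $k$ and a rational $r>\theta$ such that

$$\exists\beta\in\mathcal B\ \forall t:\ P_{k,t}(p,i,\beta)\ge r.\tag{8}$$

*Part 1.* Call $\mathcal B$ *effectively compact* if it is a computable image of a $\Pi^0_1$ subset of $[-1,1]^N$. Emptiness of such a subset is semidecidable, uniformly in an oracle. So for effectively compact $\mathcal B$, condition (8) is $\Pi^0_1$, and $S$ is $\Sigma^0_2$.

The class ALL is effectively compact by its definition. For CO, take the group generated by involutions $A_x,B_y$ subject to the commutation relations of Definition 2. It is recursively presented, so its normalized positive definite functions form a $\Pi^0_1$ set. By Naimark's theorem they are exactly the functions $g\mapsto\langle\psi,g\psi\rangle$ of operator strategies. Behaviours are computable from them. For LOC, add all remaining commutation relations.

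For TP, first suppose that $\psi$ has Schmidt rank at most $d$. The behaviour is determined by a unit vector in $\mathbb C^d\otimes\mathbb C^d$ and by the compressions to $\mathbb C^d$ of the two helpers' group representations. By Naimark's theorem, these behaviours form an effectively compact class, uniformly in $d$.

Every $P_{k,t}$ has the form $\langle\psi,K\psi\rangle$ with $0\le K\le1$. Replacing $\psi$ by another unit vector $\psi'$ therefore changes (7) by at most $2\|\psi-\psi'\|$. Vectors of finite Schmidt rank are dense, and the inequality in (6) is strict. So $S$ is the union over $d$ of the sets obtained for rank at most $d$, and it is again $\Sigma^0_2$.

In all four cases, write $(p,i)\in S$ as $\exists j\,\forall t:Q'(i,j,p[t])$ with $Q'$ recursive. The deterministic IIM goes through the pairs $(i,j)$ in a fixed order. It conjectures $i$ until it finds a $t$ for which $Q'$ fails. It then writes "?" and moves to the next pair. It converges iff $S$ contains a pair for $p$, and only to an $i$ with $(p,i)\in S$.

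*Part 2.* Now $\mathcal B$ is compact, so (8) defines a closed set of inputs $p$. Suppose that $L\in U$ is infinite. Its texts are exactly the $p$ with $(p,i)\in S$ for some index $i$ of $L$. They therefore form a countable union of closed sets.

In the space of sequences over $L$, the non-texts are dense. Hence each of these closed sets is nowhere dense there, and the texts are meagre. But the texts form a dense $G_\delta$ set in that space. This contradicts the Baire category theorem. ■

▶ **Remark 15.** For recursive functions in $\varphi$, part 1 also holds if Definition 4 uses the total probabilities of converging to correct and to incorrect indices. In the proof, replace $i$ by a finite set $J$ of indices and $P_{k,t}$ by its sum over $J$. Any $J$ on which the search settles contains a correct index. The IIM discards the members of $J$ that are seen to contradict the data. It conjectures a program that runs the remaining members in parallel and returns the first value found.

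## 6 Conclusions and future work

For interactive help, the answer to the dilemma of [18] depends on what the helpers share. Classical helpers, helpers in a tensor product state, and unrestricted commuting-operator helpers add nothing to reliable identification. By Gold's theorem, none of them makes $R$ reliably identifiable. Helpers with infinitely many EPR pairs provide exactly the power of $\Sigma^1_1$ definitions, and they need no trust beyond isolation and hyperfiniteness. With such helpers, reliable identification in the limit coincides with refutable identification by a single conjecture.

We have not bounded the time until a refutation, and Remark 10 assumes that the honest signal bits arrive unchanged. It would be useful to treat noise on the whole channel. We also leave open whether a finite automaton can carry out a termination test like that of Lemma 9.

## References

1. L. Blum, M. Blum: "Toward a mathematical theory of inductive inference"; Information and Control 28 (1975), 125–155.
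2. M. Charikar, J. Kleinberg, C. Pabbaraju: "Language identification with succinct machine-independent traces"; arXiv:2607.12443 (2026).
3. R. Cleve, P. Høyer, B. Toner, J. Watrous: "Consequences and limits of nonlocal strategies"; IEEE Conference on Computational Complexity (2004), 236–249.
4. A. Coladangelo, K. T. Goh, V. Scarani: "All pure bipartite entangled states can be self-tested"; Nature Communications 8 (2017), 15485.
5. A. Coladangelo, J. Stark: "Separation of finite and infinite-dimensional quantum correlations, with infinite question or answer sets"; arXiv:1708.06522 (2017).
6. A. Connes: "Classification of injective factors"; Annals of Mathematics 104 (1976), 73–115.
7. S. Douglas, N. Mghirbi: "A trace costs one quantifier: the exact complexity of perfect play in nonlocal games"; arXiv:2611.10481 (2026).
8. L. Fortnow et al.: "Extremes in the degrees of inferability"; Annals of Pure and Applied Logic 66 (1994), 231–276.
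9. R. Freivalds, R. Wiehagen: "Inductive inference with additional information"; Elektronische Informationsverarbeitung und Kybernetik 15 (1979).
10. R. Freivalds, T. Zeugmann: "On the amount of nonconstructivity in learning recursive functions"; Lecture Notes in Computer Science 6648 (2011), 332–343.
11. E. M. Gold: "Language identification in the limit"; Information and Control 10 (1967), 447–474.
12. S. Jain, E. Kinber, R. Wiehagen, T. Zeugmann: "On learning of functions refutably"; Theoretical Computer Science 298 (2003), 111–143.
13. S. Jain, F. Stephan, T. Zeugmann: "On the amount of nonconstructivity in learning formal languages from text"; Information and Computation 281 (2021), 104668.
14. Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen: "MIP\* = RE"; arXiv:2001.04383 (2020).
15. S. Kaufmann, F. Stephan: "Robust learning with infinite additional information"; Theoretical Computer Science 259 (2001), 427–454.
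16. H. Kesten: "Symmetric random walks on groups"; Transactions of the American Mathematical Society 92 (1959), 336–354.
17. M. Keyl, D. Schlingemann, R. F. Werner: "Infinitely entangled states"; Quantum Information and Computation 3 (2003), 281–306.
18. I. Kucevalovs: "On reliability and refutability in nonconstructive identification"; MEMICS 2010, Selected Papers, OASIcs, 62–68. DOI 10.4230/OASIcs.MEMICS.2010.62.
19. L. Mančinska, T. Vidick: "Unbounded entanglement can be needed to achieve the optimal success probability"; ICALP (2014).
20. N. D. Mermin: "Simple unified form for the major no-hidden-variables theorems"; Physical Review Letters 65 (1990), 3373–3376.
21. E. Minicozzi: "Some natural properties of strong identification in inductive inference"; Theoretical Computer Science 2 (1976), 345–360.
22. H. Mousavi, S. S. Nezhadi, H. Yuen: "Nonlocal games, compression theorems, and the arithmetical hierarchy"; arXiv:2110.04651 (2021).
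23. Y. Mukouchi, S. Arikawa: "Towards a mathematical theory of machine discovery from facts"; Theoretical Computer Science 137 (1995), 53–84.
24. V. Paulsen: "Completely Bounded Maps and Operator Algebras"; Cambridge University Press (2002).
25. A. Peres: "Incompatible results of quantum measurements"; Physics Letters A 151 (1990), 107–108.
26. H. Rogers: "Theory of Recursive Functions and Effective Computability"; McGraw-Hill (1967).
27. X. Wu, J.-D. Bancal, M. McKague, V. Scarani: "Device-independent parallel self-testing of two singlets"; Physical Review A 93 (2016), 062121.
28. R. J. Zimmer: "Hyperfinite factors and amenable ergodic actions"; Inventiones Mathematicae 41 (1977), 23–31.
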